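# A transpose-free double direction method that nearly matches the best diagonal scaling of a linear system, with application to monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matrix-free methods for monotone equations often replace the Jacobian by a diagonal matrix computed from function values. We ask how fast such a method can be. Let $A$ be a real $n\times n$ matrix, not necessarily symmetric. Suppose that unknown positive diagonal scalings of its rows and columns give it norm at most $1$ and symmetric part at least $I/\kappa$. Given $\kappa$ and a bound $\beta$ on the range of these scalings, our randomized method solves $Av=b$ to relative error $\varepsilon$ with $\kappa\,\mathrm{polylog}(n\beta)\log(2/\varepsilon)$ products with $A$, in exact arithmetic. It never uses $A^T$ and stores $O(\log(n\beta))$ vectors. The dependence on $\kappa$ is optimal up to logarithms even if the scalings are known, whereas Jacobi scaling guarantees only $\kappa^2$. The method does not find the scalings: we prove that this can require $\Omega(n)$ products when $\kappa$ is a constant. Smaller exponents of $\kappa$ are obtained for sectorial matrices. We apply the method to convex-constrained nonlinear equations that are strongly monotone after an unknown scaling and have a bounded, Lipschitz Jacobian.

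**Keywords:** monotone equations; double direction; diagonal scaling; transpose-free method; evaluation complexity

**Mathematics Subject Classification:** 65F08, 65F10, 65H10, 90C56

## 1. Introduction

Many large problems take the form

$$F(v)=0,\qquad v\in\mathcal D, \tag{1.1}$$

where $\mathcal D\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone. Throughout, $\|\cdot\|$ without further qualification is the Euclidean norm or its operator norm.

When the Jacobian cannot be stored, a diagonal matrix is a natural substitute. Abdullahi et al. [1] use a multiple of the identity, obtained from the Barzilai–Borwein quotients [3]. They combine it with a double direction step and the projection of Solodov and Svaiter [19]. Such a substitute gives all variables the same step length. A general diagonal can do much better, which raises the following question. *Can a method that sees only values of $F$ run as fast as if it had been told the best diagonal scaling?*

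The question is already substantial for affine maps $F(v)=Av-b$, which also arise in every Newton step. For $\kappa\ge1$ and $\beta\ge2$, call a pair $(R,C)$ of diagonal matrices with diagonal entries in $[\beta^{-1/2},\beta^{1/2}]$ a **$(\kappa,\beta)$-scaling** of $A$ if

$$\|RAC\|\le1,\qquad x^TRACx\ge\|x\|^2/\kappa\quad\text{for all }x\in\mathbb R^n. \tag{1.2}$$

Strongly monotone matrices have such scalings with $R=C$, and $\kappa$ can be arbitrarily smaller than their condition number. Allowing $R\ne C$ covers all diagonally stable matrices [2], including the nonsingular M-matrices. When the scaling is known, the extragradient method [14, 17] needs $O(\kappa\log(\beta/\varepsilon))$ evaluations.

Earlier guarantees for an unknown scaling mostly rely on symmetry. Qu et al. [18] compute optimal scalings by semidefinite programming. For symmetric positive definite matrices, Jambulapati et al. [12] find a nearly optimal scaling with $\widetilde O(\kappa^{3/2})$ products. They also show that Jacobi scaling can square the optimal condition number. For convex minimization, Kunstner et al. [16] match optimally scaled gradient descent up to a factor $\sqrt{2n}$, and Gao et al. [11] match it asymptotically.

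Nonsymmetric problems present a further obstacle. The derivative of the condition number with respect to a scaling involves both left and right singular vectors, but values of $F$ supply only products $Ax$. Without $A^T$, even a perfectly conditioned general system can require $\Omega(n)$ products [8]; see [6] for positive results under spectral restrictions. For the class (1.2), the best dimension-free bound known to us is of order $\kappa^2$. It comes from Jacobi scaling and assumes that the diagonal of $A$ is available.

This paper makes the following contributions.

- ♣ For affine maps satisfying (1.2), with only $\kappa$ and $\beta$ known, a randomized double direction method needs $\kappa\,\mathrm{polylog}(n\beta)\log(2/\varepsilon)$ values of $F$ (Theorem 4.1).
- ♣ If the numerical range of $RAC$ lies in a known sector of half-angle $\theta\le\pi/2$, then $\kappa$ improves to $\kappa^{\pi/(2\pi-2\theta)}$ (Theorem 4.3).
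- ♣ In the general class, order $\kappa$ evaluations are necessary (Theorem 4.4). Finding any valid scaling can require $\Omega(n)$ evaluations (Theorem 4.5), so no method that first computes $(R,C)$ can attain our bound.
- ♣ For nonlinear maps whose Jacobians are Lipschitz and share a scaling, the bound holds at each step of a globally convergent Newton iteration (Theorem 5.1).

Several ingredients have precedents. Testing a solver on $Ax=0$ and composing it with a new solver aimed at the surviving error comes from adaptive multigrid [7]. Random estimation of row norms is used as in [20]. Our diagonal matrices solve a relaxed Grothendieck factorization problem, which Tropp [21] treats using eigenvectors. Our deletion of coordinates resembles filtering in robust statistics [10]. The new step is a screening procedure that needs neither the transpose nor the inner product in which $A$ is monotone (Lemmas 3.4 and 3.5).

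Section 2 describes the method, and Section 3 proves convergence. Section 4 gives the upper and lower complexity bounds. Section 5 treats nonlinear equations, and Section 6 concludes.

## 2. Preliminaries and the proposed method

Until Section 5, $F(v)=Av-b$. Once $F(0)$ is known, a product $Ax=F(x)-F(0)$ costs one evaluation. Arithmetic is exact. Given a failure probability $\delta\in(0,1)$, set

$$\ell=\lceil12\log_2(n\beta)\rceil+10,\qquad \lambda=\frac1{20\ell},\qquad m=\lceil4\lambda^{-2}\ln(1/\lambda)\rceil,$$

$$\Lambda=3\cdot10^{11}\ell^4,\qquad T=\lceil10\kappa\Lambda\rceil,\qquad s=\lceil11\ln(6n\ell^3/\delta)\rceil .$$

For a positive diagonal matrix $M$, consider the double direction iteration

$$\begin{aligned}
d_k^1&=-M^{-1}F(v_k),& z_k&=v_k+d_k^1,\\
d_k^2&=-M^{-1}\bigl(F(z_k)-F(v_k)\bigr),& v_{k+1}&=v_k+d_k^1+d_k^2 .
\end{aligned}\tag{2.1}$$

This is the extragradient step with diagonal $M$. A **sweep** with $M$ performs $T$ steps and returns $T^{-1}\sum_{k<T}z_k$. It uses $2T$ evaluations and multiplies the error by

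$$\Pi_M=\frac1T\sum_{k=0}^{T-1}(I-B)(I-B+B^2)^k,\qquad B=M^{-1}A .$$

Write $|X|_i$ for the Euclidean norm of row $i$ of an $n\times n$ matrix $X$. We estimate all row norms at once by

$$[X]_i^2=\frac1s\sum_{j=1}^s(Xg_j)_i^2, \tag{2.2}$$

where the $g_j$ are standard Gaussian vectors drawn afresh for each matrix. No such matrix $X$ is ever formed. Each is a product of known factors, which are applied to $g_j$ in turn.

We also use

$$\phi(z)=\frac{z}{z+\lambda}\left(1-\Bigl(\frac{1-\lambda z}{1+\lambda^2}\Bigr)^m\right). \tag{2.3}$$

The bracket vanishes at $z=-\lambda$, so $\phi$ is a polynomial of degree $m$ with $\phi(0)=0$. For an index set $J$, let $P_J$ be the coordinate projection onto $J$. Let $P_{\mathcal D}$ be the Euclidean projection onto $\mathcal D$.

**Algorithm 2.1 (screening).** Input: a matrix $B$, accessed by products, and radii $r_1,\dots,r_n>0$.

1. Set $J_0=\{1,\dots,n\}$ and $X_0=2^{-\ell}\operatorname{diag}(r)$.
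2. For $t=0,\dots,\ell-1$:
   - (a) Set $J_t'=\{i\in J_t:[X_t]_i^2\le2r_i^2\}$ and $X_t'=P_{J_t'}X_t$.
   - (b) Set $J_{t+1}=\{i\in J_t':[BX_t']_i^2\le2r_i^2\}$.
   - (c) Set $B_{t+1}=P_{J_{t+1}}BP_{J_{t+1}}$ and $X_{t+1}=4\phi(B_{t+1})X_t$.
3. Return the deleted set $S=\{1,\dots,n\}\setminus J_\ell$.

**Algorithm 2.2 (diagonal approximation).** Input: radii $r$.

1. Set $M=\beta I$.
2. Repeat $\lceil5\log_2\beta\rceil$ times: obtain $S$ from Algorithm 2.1 applied to $(M^{-1}A,r)$, multiply $M_i$ by $5$ for $i\in S$, and divide $M_i$ by $2$ for $i\notin S$.
3. Return $M$.

**Algorithm 2.3 (double direction method).** Input: $v_0$, $\kappa$, $\beta$ and $\varepsilon,\delta\in(0,1)$.

1. Set $Y_0=I$. For $j=0,\dots,\ell-1$: set $r_i^2=2[Y_j]_i^2+4^{-j}$, obtain $M^{(j)}$ from Algorithm 2.2, and set $Y_{j+1}=\Pi_{M^{(j)}}Y_j$.
2. Starting at $v_0$, perform $\lceil2\log_2(1/\varepsilon)/\ell\rceil$ cycles. A cycle consists of one sweep with each of $M^{(0)},\dots,M^{(\ell-1)}$, in this order.
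3. Return $\widehat v=P_{\mathcal D}[v]$, where $v$ is the resulting point.

**Remark 2.1.** Every test in Algorithm 2.1 compares two quantities attached to the same coordinate. We may therefore analyze it in a weighted norm that the method does not know.

## 3. Convergence analysis

**Assumption 3.1.**

*H1. $F(v)=Av-b$, and $A$ has a $(\kappa,\beta)$-scaling $(R,C)$.*

*H2. The solution $v^*=A^{-1}b$ belongs to $\mathcal D$.*

**Remark 3.2.**

(a) For a positive diagonal $V$, write $\langle x,y\rangle_V=x^TVy$ and $\|x\|_V^2=x^TVx$. Put $W=RC^{-1}$ and $\Delta=(RC)^{-1}$. The diagonal entries of $W$, $\Delta$ and $W\Delta=C^{-2}$ lie in $[1/\beta,\beta]$, and (1.2) becomes

$$|y^TWAx|\le\|x\|_{W\Delta}\|y\|_{W\Delta},\qquad x^TWAx\ge\|x\|_{W\Delta}^2/\kappa. \tag{3.1}$$

Since $\langle M^{-1}Ax,y\rangle_{WM}=y^TWAx$, the matrix $M^{-1}A$ is monotone in $\langle\cdot,\cdot\rangle_{WM}$ for every positive diagonal $M$.

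(b) For matrices, $\|B\|_V$ is the induced operator norm, and $\|X\|_{F,V}^2=\sum_iV_i|X|_i^2$. The latter is the sum of the squared $V$-norms of the columns. Hence $\|BX\|_{F,V}\le\|B\|_V\|X\|_{F,V}$. Coordinate projections are orthogonal for every $V$.

(c) Given the past, $[X]_i^2$ has the law of $|X|_i^2\chi_s^2/s$. By the Chernoff bound,

$$\tfrac12|X|_i^2\le[X]_i^2\le2|X|_i^2 \tag{3.2}$$

fails with probability at most $2e^{-s/11}$. Algorithm 2.3 estimates at most $3\ell^3$ matrices. Thus (3.2) holds for all of them and all $i$ with probability at least $1-\delta$.

**We assume this event for the rest of the section.** A row that fails a test in Algorithm 2.1 then has norm greater than $r_i$, and a row that passes has norm at most $2r_i$.

In Lemmas 3.3–3.5, $V$ is any positive diagonal matrix and we omit it from the norms. We assume that

$$\|B\|\le1,\qquad \langle Bx,x\rangle\ge0\quad\text{for all }x. \tag{3.3}$$

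Every $B_t$ inherits (3.3). Define the weights

$$w_i=V_ir_i^2,\qquad w(J)=\sum_{i\in J}w_i,\qquad w_\Sigma=\sum_{i=1}^nw_i .$$

**Lemma 3.3.** *Under (3.3),*

$$\|\phi(B)\|\le1+\lambda,\qquad \|\phi(B)x\|\le\frac{1+\lambda}{\lambda}\|Bx\|,\qquad \|B-\phi(B)B\|\le2\lambda .$$

*Proof.* Monotonicity gives $\|(B+\lambda I)x\|^2\ge\|Bx\|^2+\lambda^2\|x\|^2$. Hence $K=B(B+\lambda I)^{-1}$ satisfies $\|K\|\le1$, and $\|(B+\lambda I)^{-1}\|\le1/\lambda$.

Also $\|I-\lambda B\|^2\le1+\lambda^2$. Therefore $E=\bigl((I-\lambda B)/(1+\lambda^2)\bigr)^m$ satisfies $\|E\|\le(1+\lambda^2)^{-m/2}\le\lambda$. The three bounds follow from

$$\phi(B)=(I-E)K=(I-E)(B+\lambda I)^{-1}B,\qquad B-\phi(B)B=\lambda K+EKB.\qquad\square$$

A product of nonsymmetric matrices can be small even though its factors are not. The next lemma excludes such cancellation for the nested matrices in Algorithm 2.1.

**Lemma 3.4.** *Suppose that (3.3) holds and $w_\Sigma\le2^{2\ell-13}\min_iw_i$. Then $\|B_\ell\|\le1/4$.*

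*Proof.* Put $B_0=B$, $G_\ell=I$ and $G_{t-1}=G_t\phi(B_t)$ for $1\le t\le\ell$. Since $\phi(0)=0$, we have $G_{t-1}P_{J_t}=G_{t-1}$. The sets $J_t$ are nested, so

$$G_{t-1}B_t=G_{t-1}P_{J_t}B_{t-1}P_{J_t}=G_{t-1}B_{t-1}P_{J_t}.$$

Lemma 3.3 now gives

$$\|G_tB_t\|\le\|G_t\phi(B_t)B_t\|+2\lambda\|G_t\|\le\|G_{t-1}B_{t-1}\|+2\lambda(1+\lambda)^\ell .$$

Summing over $t$,

$$\|B_\ell\|\le\|G_0\|+2\lambda\ell(1+\lambda)^\ell\le\|G_0\|+\tfrac18. \tag{3.4}$$

Row $i$ of $X_{\ell-1}'$ has norm at most $2r_i$, and $X_\ell=4\phi(B_\ell)X_{\ell-1}'$. Thus $\|X_\ell\|_F\le8(1+\lambda)\sqrt{w_\Sigma}\le9\sqrt{w_\Sigma}$.

On the other hand, $X_\ell=2^\ell G_0\operatorname{diag}(r)$. The vectors $\widehat e_i=e_i/\sqrt{V_i}$ form an orthonormal basis, so

$$\|X_\ell\|_F^2=4^\ell\sum_iw_i\|G_0\widehat e_i\|^2\ge4^\ell\|G_0\|^2\min_iw_i .$$

It follows that $\|G_0\|\le9\cdot2^{-13/2}<1/8$. Substitute this into (3.4). $\square$

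The second property of screening is that it deletes little more than it has to.

**Lemma 3.5.** *Suppose that (3.3) holds, and put $\nu=1/(600\ell)$. Let $O$ be any index set with $\|P_{O^c}BP_{O^c}\|\le\nu$. Then*

$$w(S)\le2\cdot10^7\,\ell^3\,w(O)+4\ell\,4^{-\ell}w_\Sigma .$$

*Proof.* Let $\sigma=\sqrt{w(O)}$ and $\xi_t=\|X_t\|_F$. Test (a) ensures that $\|P_OX_t'\|_F\le2\sigma$. Splitting $X_t'$ into its rows in $O$ and in $O^c$ gives

$$a_t:=\|P_{O^c}BX_t'\|_F\le2\sigma+\nu\xi_t. \tag{3.5}$$

Let $U_t=J_t'\setminus J_{t+1}$ be the set deleted by test (b). For $i\in U_t$ we have $|BX_t'|_i>r_i$, so $w(U_t\setminus O)\le a_t^2$. Consequently,

$$\sqrt{w(U_t)}\le\sigma+a_t,\qquad \|P_{U_t}X_t'\|_F\le2\sqrt{w(U_t)}\le2\sigma+2a_t. \tag{3.6}$$

The rows of $BX_t'$ in $J_{t+1}\cap O$ have passed test (b). Hence $\|P_{J_{t+1}}BX_t'\|_F\le2\sigma+a_t$. Since

$$B_{t+1}X_t=P_{J_{t+1}}BX_t'-P_{J_{t+1}}BP_{U_t}X_t',$$

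we obtain $\|B_{t+1}X_t\|_F\le4\sigma+3a_t\le10\sigma+3\nu\xi_t$.

Apply the second bound of Lemma 3.3 to each column, and use $\nu=\lambda/30$:

$$\xi_{t+1}\le\frac5\lambda(10\sigma+3\nu\xi_t)=1000\,\ell\sigma+\tfrac12\xi_t .$$

Thus $\xi_t\le\overline\xi:=2000\,\ell\sigma+\xi_0$ for all $t$, where $\xi_0^2=4^{-\ell}w_\Sigma$.

In step $t$, test (a) deletes weight at most $\xi_t^2\le\overline\xi^{\,2}$. By (3.5) and (3.6), test (b) deletes weight at most $(3\sigma+\nu\overline\xi)^2\le\overline\xi^{\,2}$. Therefore

$$w(S)\le2\ell\,\overline\xi^{\,2}\le4\ell\,(4\cdot10^6\ell^2\sigma^2+\xi_0^2).\qquad\square$$

**Lemma 3.6.** *Let H1 hold, and suppose that $\max_ir_i^2\le5n\beta^2\min_ir_i^2$. Then the output of Algorithm 2.2 satisfies*

$$\|M^{-1}A\|_{WM}\le1,\qquad \sum_iW_iM_ir_i^2\le\Lambda\sum_iW_i\Delta_ir_i^2. \tag{3.7}$$

*Proof.* We show by induction that the first inequality holds after every round. It holds initially by (3.1), because $\beta\ge\Delta_i$.

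Consider a round that changes $M$ to $M'$, and take $V=WM$ and $B=M^{-1}A$. Then (3.3) holds. At most $5\log_2\beta$ rounds have preceded this one, so the entries of $M$ differ by a factor of at most $10^{5\log_2\beta}\le\beta^{17}$. Hence

$$\frac{w_\Sigma}{\min_iw_i}\le n\cdot\beta^2\cdot\beta^{17}\cdot5n\beta^2\le2^{2\ell-13},$$

and Lemma 3.4 applies.

Split the coordinates into $J_\ell$ and $S$. In the norm of $WM$, the $(J_\ell,J_\ell)$ block of the bilinear form $y^TWAx$ has norm at most $1/4$. Its other three blocks have norm at most $1$. In the norm of $WM'$, the block norms are therefore bounded by the entries of

$$\begin{pmatrix}1/2&\sqrt{2/5}\\ \sqrt{2/5}&1/5\end{pmatrix}.$$

This matrix has eigenvalues $1$ and $-3/10$, which completes the induction.

For the second inequality, let $Q=\sum_iW_i\Delta_ir_i^2$ and $O=\{i:\Delta_i>\nu M_i\}$. By (3.1), $\|P_{O^c}BP_{O^c}\|_{WM}\le\nu$. Moreover, $w(O)\le Q/\nu=600\,\ell Q$. By Lemma 3.5, the total weight after the round satisfies

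$$w_\Sigma'\le\tfrac12w_\Sigma+5w(S)\le\tfrac34w_\Sigma+6\cdot10^{10}\ell^4Q .$$

Initially $w_\Sigma\le\beta^2Q$, and $(3/4)^{5\log_2\beta}\le\beta^{-2}$. The final weight is thus at most $(1+2.4\cdot10^{11}\ell^4)Q\le\Lambda Q$. $\square$

The next estimate is the standard one for averaged extragradient steps [17].

**Lemma 3.7.** *Let H1 hold and $\|M^{-1}A\|_{WM}\le1$. Then, for all $x$,*

$$(\Pi_Mx)^TWA(\Pi_Mx)\le\frac{\|x\|_{WM}^2}{20\kappa\Lambda}. \tag{3.8}$$

*Proof.* Work in the inner product of $WM$. Let $x_0=x$, $y_k=x_k-Bx_k$ and $x_{k+1}=x_k-By_k$. Then

$$\|x_{k+1}\|^2=\|x_k\|^2-2\langle By_k,y_k\rangle+\|B^2x_k\|^2-\|Bx_k\|^2\le\|x_k\|^2-2\langle By_k,y_k\rangle .$$

Hence $\sum_{k<T}\langle By_k,y_k\rangle\le\|x\|^2/2$. The form $y\mapsto\langle By,y\rangle=y^TWAy$ is convex, and $\Pi_Mx$ is the average of the $y_k$. Since $T\ge10\kappa\Lambda$, the claim follows. $\square$

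**Theorem 3.8.** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 2.3 satisfies $\|Y_\ell\|\le2^{-\ell/2}$ and returns $\widehat v\in\mathcal D$ with*

$$\|\widehat v-v^*\|\le\varepsilon\|v_0-v^*\| .$$

*Proof.* Let $Z=\operatorname{tr}(W\Delta)\le n\beta$. We prove by induction that

$$\|Y_j\|_{F,W\Delta}^2\le4^{-j}Z. \tag{3.9}$$

Equality holds for $j=0$. Assume (3.9) for some $j<\ell$. By (3.2), the radii at stage $j$ satisfy

$$|Y_j|_i^2+4^{-j}\le r_i^2\le4|Y_j|_i^2+4^{-j}.$$

It follows that $4^{-j}\le r_i^2\le5n\beta^24^{-j}$ and $\sum_iW_i\Delta_ir_i^2\le5\cdot4^{-j}Z$. In particular, Lemma 3.6 applies to $M=M^{(j)}$.

Apply (3.1) and (3.8) column by column, and then use (3.7):

$$\|Y_{j+1}\|_{F,W\Delta}^2\le\frac1{20\Lambda}\sum_iW_iM_i|Y_j|_i^2\le\frac1{20}\sum_iW_i\Delta_ir_i^2\le4^{-j-1}Z .$$

This proves (3.9). Consequently, $\|Y_\ell\|^2\le\beta4^{-\ell}Z\le n\beta^24^{-\ell}\le2^{-\ell}$.

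Each cycle multiplies the error by $Y_\ell$. The final projection does not increase the distance to $v^*\in\mathcal D$. $\square$

## 4. Convergence rate

**Theorem 4.1.** *Under Assumption 3.1, Algorithm 2.3 attains the guarantee of Theorem 3.8 with*

$$O\!\left(\kappa\Bigl(\ell^8\log\frac2\delta+\ell^4\log\frac1\varepsilon\Bigr)\right),\qquad \ell=O(\log(n\beta)), \tag{4.1}$$

*evaluations of $F$. It stores $O(\ell)$ vectors, and its additional work is $O(n)$ per evaluation.*

*Proof.* Applying $X_t$ or $BX_t'$ to a vector takes at most $\ell m+1$ products. There are $O(\ell^3)$ estimates of such matrices, at a total cost of $O(s\ell^4m)=O(s\ell^6\log\ell)$.

Applying $Y_j$ takes at most $2T\ell$ products. The radii therefore cost $O(sT\ell^2)=O(s\kappa\ell^6)$. The cycles cost $O(T(\ell+\log(1/\varepsilon)))$. Since $s=O(\ell+\log(1/\delta))$, we obtain (4.1).

The method stores the $\ell$ diagonal matrices and a bounded number of work vectors. The nested sets in Algorithm 2.1 are encoded by one deletion time per coordinate. $\square$

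Step 1 does not depend on $b$, so it can be reused for other right-hand sides. Its screening cost does not depend on $\kappa$ either. This permits a better rate when the skew-symmetric part is controlled.

**Assumption 4.2.** *For a known $\theta\in[0,\pi/2]$, we have $|\arg(x^*RACx)|\le\theta$ for all nonzero $x\in\mathbb C^n$.*

**Theorem 4.3.** *Under Assumptions 3.1 and 4.2, the sweep can be replaced by a polynomial iteration for which Theorem 3.8 remains valid and the evaluation bound (4.1) holds with $\kappa^\alpha$ in place of $\kappa$, where $\alpha=\pi/(2\pi-2\theta)\in[1/2,1]$.*

*Proof.* Let $\Omega=\{z:|z|\le1,\ |\arg z|\le\theta\}\cup\{0\}$. Let $\Phi$ be the conformal map from its exterior to the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Let $f_d$ be the Faber polynomial of degree $d$, that is, the polynomial part of $\Phi^d$. Its coefficients are real by symmetry. We use two facts about compact convex sets:

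- $|f_d(z)-\Phi(z)^d|\le1$ for $z\notin\Omega$ [15].
- $\|f_d(B)\|\le2$ for every Hilbert space operator $B$ whose numerical range lies in $\Omega$ [4].

Consider the region $0<|z|<2$, $|\arg(-z)|<\pi-\theta$. The harmonic function $\operatorname{Re}(-z)^\alpha$ vanishes on its radial edges and is at most $2$ on its circular arc. The function $\ln|\Phi|$ is nonnegative. It is at least $\ln2$ on the arc, because $\Omega$ lies in the unit disc. The maximum principle gives $\ln|\Phi(-\tau)|\ge\tau^\alpha/3$ for $0<\tau<1$.

Take $\tau=1/(20\kappa\Lambda)$, $d=\lceil6\tau^{-\alpha}\rceil$ and $q=f_d/f_d(-\tau)$. Then $|f_d(-\tau)|\ge e^2-1>6$. If $B=M^{-1}A$ satisfies $\|B\|_{WM}\le1$, its numerical range in that inner product lies in $\Omega$. Hence $\|q(B)\|_{WM}\le1/3$. Likewise $|q(0)|\le1/3$.

The polynomial

$$p(z)=\frac{\tau\,(1-q(z))}{(z+\tau)(1-q(0))}$$

satisfies $p(0)=1$. Write $p(z)=1-z\widetilde p(z)$. The update $v\mapsto v-\widetilde p(B)M^{-1}F(v)$ multiplies the error by $p(B)$ and takes at most $d$ evaluations.

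For $y=p(B)x$ we have $By=\tau(x'-y)$, where $x'=(I-q(B))x/(1-q(0))$. Since $\|x'\|_{WM}\le2\|x\|_{WM}$,

$$y^TWAy=\tau\langle x'-y,y\rangle_{WM}\le\frac\tau4\|x'\|_{WM}^2\le\tau\|x\|_{WM}^2 .$$

This is (3.8), the only estimate on the sweep used in Theorem 3.8. The count in Theorem 4.1 now holds with $d=O(\kappa^\alpha\ell^4)$ in place of $2T$. $\square$

We next check that the exponent in Theorem 4.1 cannot be lowered. Related lower bounds for other matrix classes appear in [5, 8].

**Theorem 4.4.** *Let $n\ge4$ be even, $\kappa=40000n$ and $\mathcal D=\mathbb R^n$. Suppose that a randomized method uses at most $N$ evaluations. Suppose also that it returns $\widehat v$ with $\|\widehat v-v^*\|\le\|v^*\|/2$ with probability at least $0.9$, whenever $(I/2,I)$ is a $(\kappa,4)$-scaling of $A$. Then $N\ge n$.*

*Proof.* Put $\eta=2/\kappa$ and $\gamma=1-\eta$. Let $U$ be Haar distributed on the orthogonal group, and take $A=I-\gamma U$ and $b=e_1$. This matrix has the stated scaling.

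Suppose that $N<n$. We may assume that exactly $n-1$ linearly independent vectors are queried. Two equally likely matrices $U$, of opposite determinants, are consistent with the answers. Thus $\widehat v$ is independent of $\det U$.

If $\det U=-1$, then $U$ has a fixed unit vector $u$, which can be taken uniformly distributed on the sphere. Since $u^TA=\eta u^T$, we have $\|v^*\|\ge|u_1|/\eta$. The density of $u_1$ is at most $\sqrt{n/(2\pi)}$, so $|u_1|\ge1/(10\sqrt n)$ with probability at least $0.9$. Hence $\|\widehat v\|^2\ge1/(400n\eta^2)=50/\eta$ with probability at least $0.8$.

If $\det U=1$, the eigenangles of $U$ in $[0,\pi]$ have intensity [13]

$$\frac1{2\pi}\Bigl(n-1+\frac{\sin((n-1)t)}{\sin t}\Bigr)\le\frac n\pi .$$

By invariance under conjugation,

$$\mathbb E\|v^*\|^2\le\frac2\pi\int_0^\pi\frac{dt}{|1-\gamma e^{it}|^2}=\frac2{1-\gamma^2}\le\frac2\eta .$$

Markov's inequality gives $\|v^*\|^2\le20/\eta$ with probability at least $0.9$. Hence $\|\widehat v\|^2\le45/\eta$ with probability at least $0.8$. The two conclusions contradict independence. $\square$

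Finally, the scaling itself is out of reach at the cost (4.1).

**Theorem 4.5.** *There are random $n\times n$ matrices $A$ that have a $(40,n)$-scaling with probability tending to one as $n\to\infty$, and that have the following property. Any randomized method using at most $n/20$ products with $A$ finds positive diagonal $R,C$ with $RAC$ monotone with probability tending to zero.*

*Proof.* Let $g$ be standard Gaussian, $u=\frac9{4n}(1,\dots,1)^T$ and $A=I+ug^T$. For a positive diagonal $W$, put $\psi(W)=\|W^{1/2}u\|\,\|W^{-1/2}g\|$. The matrix $W^{1/2}AW^{-1/2}$ has norm at most $1+\psi(W)$. The least eigenvalue of its symmetric part is

$$1+\tfrac12\bigl(u^Tg-\psi(W)\bigr), \tag{4.2}$$

and $u^Tg\to0$ in probability.

For $W_i=|g_i|+0.01$, the law of large numbers gives

$$\psi(W)\le\frac9{4n}\sum_iW_i\longrightarrow\frac94\bigl(\sqrt{2/\pi}+0.01\bigr)<1.82 .$$

Thus $(W^{1/2}/3,\,W^{-1/2})$ is a $(40,n)$-scaling with probability tending to one.

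Now let $(R,C)$ be the output of a method, and let $W$ be the multiple of $RC^{-1}$ with trace $n$. The matrix $RAC$ is monotone exactly when (4.2) is nonnegative.

Each product reveals one linear functional of $g$. Given the answers and the random choices of the method, $g$ is therefore Gaussian with covariance $I-P$, where $P$ is an orthogonal projection of rank at most $n/20$.

Put $c_i=\max\{2-W_i,0\}$. Then $c_i\le1/W_i$, $c_i\le2$ and $\sum_ic_i\ge n$. Conditionally, $\zeta=(\sum_ic_ig_i^2)^{1/2}$ satisfies

$$\mathbb E\zeta^2\ge\sum_ic_i(1-P_{ii})\ge0.9n .$$

It is a $\sqrt2$-Lipschitz function of $g$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\zeta\le2$. Hence $\zeta\ge0.94\sqrt n$ with probability tending to one. In that case $\psi(W)\ge9\zeta/(4\sqrt n)>2.1$. Therefore (4.2) is negative with probability tending to one. $\square$

## 5. Application to convex-constrained nonlinear equations

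Newton's method is invariant under scalings, so only its linear solver has to adapt to them. We use a standard damping argument; see [9].

**Theorem 5.1.** *Let $F$ be continuously differentiable on $\mathbb R^n$, with a zero $v^*\in\mathcal D$. Suppose that one unknown pair $(R,C)$ is a $(\kappa,\beta)$-scaling of every $F'(v)$, and that $G(x)=RF(Cx)$ has an $H$-Lipschitz Jacobian. Let $\kappa$, $\beta$ and a positive bound $\rho_0\ge\kappa^2H\|RF(v_0)\|$ be known, and put*

$$N_0=\lceil8\rho_0\rceil+\lceil\log_2(\kappa\beta/\varepsilon)\rceil .$$

*Then, with probability at least $1-\delta$, a point $\widehat v\in\mathcal D$ with $\|\widehat v-v^*\|\le\varepsilon\|v_0-v^*\|$ is obtained from $N_0$ values of $F$ and*

$$O\!\left(N_0\,\kappa\Bigl(\ell^8\log\frac{2N_0}\delta+\ell^4\log(\kappa\beta)\Bigr)\right)$$

*directional derivatives $F'(v)x$, using $O(\ell)$ stored vectors.*

*Proof.* At $v_k$, apply Algorithm 2.3 without a constraint to $F'(v_k)d=-F(v_k)$. Start from zero, with accuracy $1/(4\kappa\beta)$ and failure probability $\delta/N_0$. Call the result $d_k$, and set

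$$\alpha_k=\min\Bigl\{1,\frac1{4\rho_k}\Bigr\},\qquad v_{k+1}=v_k+\alpha_kd_k,\qquad \rho_{k+1}=\Bigl(1-\frac{\alpha_k}2\Bigr)\rho_k .$$

All $N_0$ solves succeed with probability at least $1-\delta$.

Write $x_k=C^{-1}v_k$, $y_k=C^{-1}d_k$ and $\gamma_k=\|G(x_k)\|$. We have $\|G'\|\le1$, $\|(G')^{-1}\|\le\kappa$ and $\|C\|\|C^{-1}\|\le\beta$. Hence

$$\|G'(x_k)y_k+G(x_k)\|\le\tfrac14\gamma_k,\qquad \|y_k\|\le\tfrac54\kappa\gamma_k .$$

If $\kappa^2H\gamma_k\le\rho_k$, Taylor's formula gives

$$\gamma_{k+1}\le\Bigl(1-\tfrac34\alpha_k+\tfrac{25}{32}\alpha_k^2\rho_k\Bigr)\gamma_k\le\Bigl(1-\frac{\alpha_k}2\Bigr)\gamma_k .$$

By induction, this holds for every $k<N_0$. While $\alpha_k<1$, each step lowers $\rho_k$ by $1/8$. Afterwards, each step at least halves $\gamma_k$. Thus $\gamma_{N_0}\le\varepsilon\gamma_0/(\kappa\beta)$.

Finally, $\|v_k-v^*\|\le\kappa\sqrt\beta\,\gamma_k$ and $\gamma_0\le\sqrt\beta\,\|v_0-v^*\|$. Take $\widehat v=P_{\mathcal D}[v_{N_0}]$. $\square$

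**Remark 5.2.** The directional derivatives can be replaced by the quotients $(F(v+hx)-F(v))/h$. A run consists of finitely many continuous operations and threshold tests, and ties in the tests have probability zero. The output therefore converges almost surely to the one above as $h\to0$. For each fixed $F$ and $v_0\ne v^*$, and all sufficiently small $h$, this derivative-free version has relative error at most $2\varepsilon$ with probability at least $1-2\delta$.

## 6. Conclusions

For diagonally stable linear systems, function values alone suffice to attain the rate of the best diagonal scaling, up to logarithmic factors and with nearly linear storage. This holds even though finding the scaling can take linearly many evaluations. The method uses a short sequence of diagonal matrices, each fitted to the error left by its predecessors.

The results are complexity statements in exact arithmetic. The constants and the powers of the logarithm are large, and no numerical experiments are reported. For nonlinear equations, the analysis requires a Lipschitz Jacobian and pays for each Newton step.
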